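# The Capacity Cost of Chaos in Nonreciprocal Associative Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the capacity of a nonreciprocal Hebbian network falls as the stored attractor becomes more chaotic. Within the mean-field equations of Aguilera and De Martino for isotropic eigenphases, we optimise over the temperature and over orthogonal target blocks of every size. For update probability $\Delta$, the largest load admitting $k$ Lyapunov exponents of mean $\lambda$ is $\exp[-(1+o(1))\,k e^{\lambda}/\Delta]$ as $\lambda\to\infty$, uniformly in $k$. For $\Delta<1$, the exponents are those of the overlaps at unperturbed noise variance. The optimal capacity is thus doubly exponentially small in the leading exponent, and exponentially small in the sum of the positive exponents. The upper bound comes from an entropy inequality for the spins near threshold. It is matched by explicit attractors, of small amplitude and at low temperature, which the microscopic network also retrieves for exponentially long times.

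---

A recurrent network can hold a whole dynamical system in memory. With finitely many patterns, asymmetric Hebbian couplings already generate complex overlap dynamics [1], and low-rank networks with enough populations approximate general flows [2]. When many such systems share the same synapses they interfere [3], and one can ask how many will fit. For sequences under parallel updates the predicted capacity is $0.269$ patterns per spin [4,5]. For continuous attractors, capacity trades off against spatial resolution [6].

Aguilera and De Martino [7] recently derived a mean-field theory for extensively many dynamical attractors. They found that spreading the eigenphases of the pattern couplings uniformly raises the capacity, and they located a retrievable chaotic attractor, with leading exponent about $0.03$, by numerical search. Their work leaves open how much chaos a better choice of couplings could store at a given load. Earlier results on Lyapunov exponents bound them through the norm of the weights [8] or compute them for random couplings [9]. We know of none that ties the exponents of a stored attractor to the optimal load.

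Here we prove an upper bound on the load that holds for every target block in the isotropic theory of Ref. [7]. We then construct attractors that attain it for large exponents, including the constant in the exponential.

*Model*—There are $N$ binary spins with couplings $J_{ij}=N^{-1}\sum_\upsilon \xi_{i,\upsilon}^\top A^\upsilon\xi_{j,\upsilon}$ and $J_{ii}=0$. The pattern entries are independent fair signs. The target block $A=A^0$ has $M$ patterns, and the other blocks are orthogonal and have $\alpha N$ patterns in total. At each step, each spin undergoes a Glauber update at inverse temperature $0<\beta<\infty$ with probability $\Delta\in(0,1]$.

For uniformly distributed background eigenphases, Ref. [7] obtains

$$m_{t+1}=(1-\Delta)m_t+\Delta\langle\sigma\tanh\beta h_t\rangle,\qquad h_t=\sigma\cdot Am_t+\sqrt{v_t}\,z, \tag{1}$$

$$\chi_{t,s}=\Delta(1-\Delta)^{t-s-1}U_s\quad(t>s),\qquad U_s=\beta\langle\operatorname{sech}^2\beta h_s\rangle, \tag{2}$$

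$$R=q+\chi R\chi^\top,\qquad v_t=\alpha R_{t,t}. \tag{3}$$

The brackets average over a uniform $\sigma\in\{\pm1\}^M$ and a standard Gaussian $z$. The matrix $q$ is the autocorrelation of a single spin driven by these fields, with noise covariance $\alpha R$ and no self-interaction. We take Eqs. (1)–(3) as given.

Bounding the Gaussian density by its maximum gives $U_s\sqrt{v_s}\le\sqrt{2/\pi}$. Since $R$ is positive semidefinite,

$$\alpha\le v_t\le\alpha+\Big(\sum_s\chi_{t,s}\sqrt{v_s}\Big)^2\le\alpha+1. \tag{4}$$

*Lyapunov exponents and capacity*—Let $\nu_t$ be the law of $(\sigma,z)$ reweighted by $\beta\operatorname{sech}^2(\beta h_t)/U_t$. It describes the spins near threshold. Let $\Sigma_t$ be the second-moment matrix of $(\sigma,z)$ under $\nu_t$, and $\Sigma_t^\sigma$ its $\sigma$ block.

For $\Delta=1$ the equations close on $(m,\sqrt v)$, because $v_{t+1}=\alpha+\rho_t^2$ with $\rho_t=U_t\sqrt{v_t}=\langle z\tanh\beta h_t\rangle$. The full Jacobian is

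$$D_t=\operatorname{diag}\big(I,\rho_t/\sqrt{v_{t+1}}\big)\;U_t\Sigma_t\;\operatorname{diag}(A,1). \tag{5}$$

For $\Delta<1$ the variance depends on the entire history. We then linearise Eq. (1) in $m$, leaving the sequence $v_t$ unperturbed:

$$D_t=(1-\Delta)I+\Delta U_t\Sigma_t^\sigma A. \tag{6}$$

In both cases the sum of the $k$ leading exponents is

$$\Lambda_k=\limsup_{t\to\infty}t^{-1}\ln\big\|\wedge^k(D_{t-1}\cdots D_0)\big\|.$$

We call $\max_{k\ge0}\Lambda_k$, the sum of the positive exponents, the entropy rate. Write

$$\phi(x)=\max\{x-\ln(1+x),\;x/2\}.$$

**Theorem 1.** *Let $\alpha>0$, let $M$ and $\beta$ be arbitrary, and let $\|A\|\le1$. If a solution of Eqs. (1)–(3) has $\Lambda_k\ge k\lambda>0$, then*

$$k\,\phi\Big(\frac{e^\lambda-1}{\Delta}\Big)\le\max\{\ln(1/\alpha),\,c_\Delta\}, \tag{7}$$

*where $c_1=2$ and $c_\Delta=2/(1-\Delta)$ for $\Delta<1$.*

For example, under parallel updates an exponent $\lambda=2$ requires $\alpha<0.013$, and $\lambda=3$ requires $\alpha<1.1\times10^{-7}$.

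**Theorem 2.** *Fix $\Delta$ and $\epsilon>0$. For every sufficiently large $\lambda$ and every $k\ge1$, there are an orthogonal $A$ of size $M\le ke^{O(\lambda)}$, a finite $\beta$, and a trapping region $\mathcal N$ of overlaps, such that the following hold whenever*

$$0<\alpha\le\exp[-(1+\epsilon)\,ke^\lambda/\Delta].$$

*(a) For an open set of realisable initial overlaps, every solution of Eqs. (1)–(3) stays in $\mathcal N$ and keeps overlap at least $1-\epsilon$ with one target pattern. It has a $k$-dimensional space of perturbations that all grow at rate at least $\lambda$, so $\Lambda_k\ge k\lambda$.*

*(b) Consider the microscopic network at load $\alpha$, with arbitrary orthogonal blocks and $N$ large. With probability $1-e^{-cN}$ over the patterns, each block equal to $A$ has an initial configuration from which its overlaps stay in $\mathcal N$ for $e^{cN}$ steps, with probability $1-e^{-cN}$. Each of these steps follows the zero-load map up to an error $\exp(-c'ke^\lambda)$ times the diameter of the attractor. Here $c>0$ is independent of $N$, and $c'>0$ depends only on $\epsilon$ and $\Delta$.*

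Let $\alpha_c(k,\lambda)$ be the supremum of the loads at which some orthogonal block, at some temperature, has a solution with $\Lambda_k\ge k\lambda$. The two theorems give

$$\boxed{\;\ln\frac1{\alpha_c(k,\lambda)}=(1+o(1))\,\frac{k\,e^{\lambda}}{\Delta}\;}\qquad(\lambda\to\infty,\text{ uniformly in }k). \tag{8}$$

Define $\alpha_c(H)$ in the same way for entropy rate at least $H$. For large $H$,

$$e^{-C_\Delta H}\le\alpha_c(H)\le e^{-H/(2\Delta)}, \tag{9}$$

with $C_\Delta$ depending only on $\Delta$. The upper bound uses $\phi(x)\ge x/2$ and $e^\lambda-1\ge\lambda$. The lower bound is Theorem 2 with $\lambda$ fixed and $k=\lceil H/\lambda\rceil$. For $\Delta=1$, Eq. (9) also holds for topological entropy (see *End Matter*).

*Gain and susceptibility*—Crosstalk is amplified by the susceptibility $U$, so $U$ cannot stay above one. A perturbation of the target can grow faster only if the spins near threshold have atypical pattern vectors. A large gain $g$ in $k$ directions confines these spins to a fraction of about $e^{-kg/2}$ of the network. Such a small population supplies a susceptibility of order one only if the noise width is equally small.

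The following inequality makes this precise, with no dependence on $M$. It is proved in the *End Matter*.

**Lemma 1.** *Let $x_t\ge0$ be the least number such that the $k$ largest eigenvalues of $\Sigma_t$ sum to at most $k(1+x_t)$. Then*

$$k\,\phi(x_t)\le\ln\frac1{U_t^2v_t}. \tag{10}$$

*Upper bound on the load*—We now prove Theorem 1. Let $g=(e^\lambda-1)/\Delta$, and let $\mathcal L$ be the right side of Eq. (7). An overbar denotes an average over the first $t$ steps. Set $u_t=U_t/a_t$, where

$$a_t=\sqrt{v_{t+1}/v_t}\quad(\Delta=1),\qquad a_t=1-\Delta+\Delta U_t\quad(\Delta<1).$$

Boundedness of the noise implies

$$\limsup\overline{\ln a}\le0. \tag{11}$$

For $\Delta=1$ the sum telescopes and Eq. (4) applies. The case $\Delta<1$ is in the *End Matter*.

We next show that

$$\limsup\bar u\le1,\qquad \limsup k\,\overline{u\phi(x)}\le\mathcal L. \tag{12}$$

For $\Delta=1$ we have $u_t\le1$ and $U_t^2v_t=u_t^2v_{t+1}\ge u_t^2\alpha$. Lemma 1 and $u\ln(1/u)\le1-u$ give $ku\phi(x)\le u\mathcal L+2(1-u)\le\mathcal L$.

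For $\Delta<1$, put $b=(1-U)/a=(1/a-1)/\Delta$, so that $u=1-(1-\Delta)b$. Since $b\ge-\ln(a)/\Delta$, Eq. (11) gives $\liminf\bar b\ge0$. Lemma 1 gives

$$ku\phi(x)\le u\mathcal L+2b=\mathcal L-b\,[(1-\Delta)\mathcal L-2].$$

The bracket is nonnegative, so Eq. (12) follows.

By Eqs. (5) and (6), the mean of the $k$ largest singular values of $D_t$ is at most $a_t(1+\Delta u_tx_t)$. The same bound then holds for their geometric mean. Submultiplicativity, Eq. (11) and concavity of the logarithm yield $\limsup\overline{ux}\ge g$.

Finally, $\phi$ is convex and increasing with $\phi(0)=0$. A supporting line at $g$, of slope $s>0$, gives

$$u\phi(x)\ge s\,ux-[sg-\phi(g)]\,u,\qquad sg-\phi(g)\ge0.$$

Averaging gives $\limsup\overline{u\phi(x)}\ge\phi(g)$. Together with Eq. (12), this is Eq. (7). ∎

*Encoding strongly chaotic attractors*—To attain the bound we need a rare population at threshold, and a motion that uses its full gain without escaping from it. We choose a state whose field is large at almost every site and vanishes on a prescribed set of pattern vectors. The sites in this set act as $k$ small analogue networks, each with gain close to $e^\lambda/\Delta$, while the total susceptibility stays below one.

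Each small network enlarges a circle for many steps, and then wraps it many times around a small circle. Wrapping wastes gain, but it happens rarely enough not to affect the leading constant. The Supplemental Material gives the full proof of Theorem 2.

*Discussion*—With isotropic eigenphases, the capacity depends sharply on the dynamics being stored, and no block size or temperature avoids this. Equations (8) and (9) also show that a large entropy rate is much cheaper when shared among many unstable directions than when placed in one.

Without any demand for chaos, a better target block still cannot raise the parallel capacity. For $\Delta=1$, every block with $\|A\|\le1$ loses its overlap above the sequence value $0.269$ (see *End Matter*).

Our upper bounds concern the isotropic mean-field equations, and for $\Delta<1$ they do not cover perturbations of the noise history. Theorem 2(b) does not rely on mean-field theory. Taking every block equal to $A$ gives a microscopic network with extensively many retrievable chaotic attractors. Their amplitude is independent of $N$ but exponentially small in $ke^\lambda$, as is the temperature. Whether Eq. (8) can be attained with amplitude of order one remains open, as does the sharp constant in Eq. (9).

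## End Matter

*Proof of Lemma 1*—We drop the time index. Write $\mathrm{KL}$ for relative entropy with respect to uniform signs. We use the variational inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu)+\ln\langle e^F\rangle$. For linear $F$ it gives the level-one inequality $|\mathbb E_\nu\sigma|^2\le2\,\mathrm{KL}(\nu)$ [10].

Take as reference a uniform $\sigma$ and an independent $h$ with density $\frac\beta2\operatorname{sech}^2\beta h$. Under $\nu$, the pair $(\sigma,h)$ has density $e^{-z^2/2}/p$ with respect to this reference, where

$$z=(h-\sigma\cdot Am)/\sqrt v,\qquad p=U\sqrt{\pi v/2}.$$

Let $Z=\mathbb E_\nu z^2$. Passing to the marginal of $\sigma$ gives

$$\mathrm{KL}(\nu_\sigma)\le\ln(1/p)-Z/2. \tag{13}$$

Define $x_\sigma$ from $\Sigma^\sigma$ as $x$ was defined from $\Sigma$. For a positive semidefinite block matrix, the sum of the $k$ largest eigenvalues is at most the total of the corresponding sums for the diagonal blocks. Hence

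$$kx\le kx_\sigma+Z. \tag{14}$$

For the first branch of $\phi$, let $\Pi$ project onto the leading $k$ eigenvectors of $\Sigma^\sigma$. Gaussian linearisation and $\cosh s\le e^{s^2/2}$ give $\langle e^{\theta|\Pi\sigma|^2/2}\rangle\le(1-\theta)^{-k/2}$ for $0\le\theta<1$. The variational inequality with $\theta=x_\sigma/(1+x_\sigma)$ gives

$$k[x_\sigma-\ln(1+x_\sigma)]\le2\,\mathrm{KL}(\nu_\sigma).$$

The function $x-\ln(1+x)$ is increasing with slope below one. Equations (13) and (14) therefore give $k[x-\ln(1+x)]\le2\ln(1/p)\le\ln(1/U^2v)$.

For the second branch we use decoupling [11]. The matrix $\Sigma^\sigma-I$ has zero diagonal. It therefore equals four times the average, over uniformly random index sets $S$, of its block $\Sigma_{S,S^c}$ padded with zeros. Its trace is zero, so its positive eigenvalues sum to half its trace norm. Thus

$$kx_\sigma\le2\max_S\|\Sigma_{S,S^c}\|_1. \tag{15}$$

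Fix $S$ and write $z=Y'-Y$, where $Y$ depends only on $\sigma_S$ and $Y'$ only on $(\sigma_{S^c},h)$. The identity

$$e^{-(Y-Y')^2/2}=\sqrt{2/\pi}\int e^{-(s-Y)^2}e^{-(s-Y')^2}\,ds$$

extends $\nu$ by a variable $s$, given which the two sides are independent. Let $\mu(s)$ and $\mu'(s)$ be the conditional means of $\sigma_S$ and $\sigma_{S^c}$. Then $\Sigma_{S,S^c}=\mathbb E\,\mu\mu'^\top$, so

$$2\|\Sigma_{S,S^c}\|_1\le\mathbb E|\mu|^2+\mathbb E|\mu'|^2.$$

Let $w(s)$ and $w'(s)$ be the reference averages of $e^{-(s-Y)^2}$ and $e^{-(s-Y')^2}$. The density of $s$ is $\sqrt{2/\pi}\,ww'/p$, so $\mathbb E[1/w]=\sqrt2/p$. Given $(\sigma,h)$, the variable $s$ is Gaussian with mean $(Y+Y')/2$ and variance $1/4$, so $\mathbb E(s-Y)^2=(1+Z)/4$. The level-one inequality at fixed $s$, followed by Jensen's inequality, gives

$$\tfrac12\mathbb E|\mu|^2\le\mathbb E\big[-(s-Y)^2-\ln w(s)\big]\le\ln(\sqrt2/p)-(1+Z)/4.$$

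The same bound holds for $\mu'$. By Eqs. (14) and (15),

$$kx/2\le2\ln(1/p)+\ln2-\tfrac12\le\ln(1/U^2v),$$

because $\ln2-\frac12<\ln(\pi/2)$. ∎

*Bounded noise under partial updates*—We prove Eq. (11) for $\Delta<1$. Let $s_t$ be the effective spin. Let $\eta$ be $s_1$ minus its conditional mean given $s_0$ and all the fields. Then $c=\mathbb E\eta^2>0$, since $\beta<\infty$.

The fields do not depend on the spin. Hence $\mathbb E[s_t\eta]=c\,d_t$, where $d_0=0$ and $d_t=(1-\Delta)^{t-1}$ for $t\ge1$. Cauchy–Schwarz gives $q\succeq c\,dd^\top$. From $R=\sum_n\chi^nq(\chi^\top)^n$ we obtain

$$R_{t,t}\ge c\sum_{n<t}(\chi^nd)_t^2\ge c\,r_t^2/t,\qquad r=\sum_n\chi^nd.$$

The equation $r=d+\chi r$ reads $r_1=1$, $r_{t+1}=a_tr_t$. By Eq. (4), $\prod_{s=1}^{t-1}a_s=O(\sqrt t)$, which proves Eq. (11).

*Topological entropy*—For $\Delta=1$, the map of $(m,\sqrt v)$ is smooth and has bounded image. After a cutoff far from that image, it extends to a smooth map of a sphere.

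For a $C^1$ map of a compact manifold, the entropy of an ergodic measure is at most the sum of its positive exponents [12]. Our proof of Theorem 1 allows any $v_0\ge\alpha$, so the variational principle gives the upper bound in Eq. (9).

For a $C^\infty$ map, the topological entropy is at least the volume growth rate of any smooth disc, counted with multiplicity [13]. A small $k$-disc tangent to the cone of Sec. S3 has growth rate at least $k\lambda$. This gives the lower bound.

*The ceiling for parallel updates*—Let $\Delta=1$ and $\|A\|\le1$. Put $F(y)=\operatorname{erf}(y/\sqrt2)$ and

$$\alpha_*=\max_{y>0}\big[F(y)^2/y^2-F'(y)^2\big]\approx0.269,$$

the value of Ref. [4]. We show that $m_t\to0$ for every $\alpha>\alpha_*$.

Let $y=Am_t/\sqrt{v_t}$, and fix a coordinate $a$ with $y_a\neq0$ (otherwise $m_{t+1}^a=0$). Let $X(s)$ be the mean of $F'$ between $s-y_a$ and $s+y_a$, and $Y(s)$ its mean over these two endpoints. Writing $\tanh$ as an average of shifted sign functions gives $m_{t+1}^a=y_a\mathbb EX(s)$ and $\rho_t=\mathbb EY(s)$, where $s$ collects the other patterns and the thermal shift.

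We have $X(s)\le X(0)$ and $Y(0)\le X(0)$. Also

$$X(s)/X(0)\le e^{-s^2/2}\cosh(sy_a)=Y(s)/Y(0).$$

These inequalities give $(\mathbb EX)^2-\rho_t^2\le X(0)^2-Y(0)^2\le\alpha_*$. Summing over $a$ yields

$$\frac{|m_{t+1}|^2}{v_{t+1}}\le\frac{\alpha_*+\rho_t^2}{\alpha+\rho_t^2}\,\frac{|m_t|^2}{v_t}.$$

Since $\rho_t\le1$ and $v_t$ is bounded, the overlap decays exponentially.

# Supplemental Material

We prove Theorem 2. Fix $\Delta$ and $0<\epsilon\le1/100$, and let $g$ be a large parameter. Implied constants depend only on $\epsilon$ and $\Delta$, and $\mathrm{poly}(g)$ means $g^{O(1)}$.

Three classical devices enter: expanding circle maps with invariant cones [14], the packing of several integer equations into one [15], and the dilation of a contraction to an isometry [16].

## S1. An expanding map with small total slope

A *profile* is a function $\psi(s)=b\,\mathbb E\operatorname{sgn}(s-\theta)$, where $b>0$ and

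$$\theta=\theta^0+\ell(V_1+V_2)+\ell'V_3.$$

Here $V_1,V_2$ are uniform on $[0,1]$ and $V_3$ is uniform on $\{0,\dots,2^d-1\}$, all independent. Thus $\psi'$ is a row of $2^d$ equally spaced tent functions.

For a matrix $W$ on $\mathbb R^D$ with range $\mathcal Y$, unit vectors $a_j$ and profiles $\psi_j$, consider

$$f(y)=(1-\Delta)y+\Delta W\sum_ja_j\psi_j(a_j\cdot y),\qquad y\in\mathcal Y. \tag{S1}$$

Its *cost* at $y$ is $\sum_j\psi_j'(a_j\cdot y)$. We may allow an additive constant in $\mathcal Y$, since translating $y$ absorbs it into the thresholds.

**Lemma S1.** *There are an integer $p$, a matrix $W$ with $\|W\|\le1-\epsilon/2$, and finitely many $a_j$ whose images $Wa_j$ span $\mathcal Y$, all independent of $g$, with the following property. For large $g$ there are profiles and nonempty compact sets $\Omega_i\subset\mathcal Y$, $i\in\mathbb Z_p$, such that:*

1. *The sets, the profile parameters $b,\theta^0,\ell,\ell',2^d$, and $1/b,1/\ell$ are bounded by $\mathrm{poly}(g)$.*
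2. *$\Omega_{i+1}$ contains a $1/\mathrm{poly}(g)$ neighbourhood of $f(\Omega_i)$.*
3. *The cost is at most $(1+6\epsilon)g$ on each $\Omega_i$.*
4. *There is a unit vector field $\mathbf t$ on $\Omega_0$, with bounded Lipschitz constant, such that*

$$Df^p(y)=n\big[\mu(y)\,\mathbf t(f^py)\,\mathbf t(y)^\top+\mathcal E(y)\big], \tag{S2}$$

*where $\mu\ge5$, $\|\mathcal E\|\le1/10$ and $n\ge(e^{-\epsilon}\Delta g)^p$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal A=\{r:||r|-1|\le\epsilon\}$ and $\mathbf t(r)=\mathrm ir/|r|$. Constants $C_\epsilon$ below do not depend on $p$ or $g$.

**Wrapping.** Let $n\ge32$ be a power of two. Let $\kappa$ be odd, with $\kappa'=1$ on $[-n,n]$, and with $\kappa'$ falling linearly to zero at $\pm(n+2)$ and vanishing beyond. Put

$$\gamma(s)=\exp[2\pi\mathrm i\,\kappa(4ns/3)].$$

Since $\kappa(\pm\infty)=\pm(n+1)$, we have $\gamma(s)=1$ for $|s|\ge0.8$. Fix a smooth function $\varsigma$ equal to $\operatorname{sgn}$ outside $(-\frac12,\frac12)$, and define

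$$\Xi(r)=\big(r,\gamma(r_1),\gamma(r_2)\big),$$

$$\Upsilon(r,\gamma_1,\gamma_2)=\big(\operatorname{Re}\gamma_1-\mathrm i\varsigma(r_2)\operatorname{Im}\gamma_1\big)\big(\operatorname{Re}\gamma_2+\mathrm i\varsigma(r_1)\operatorname{Im}\gamma_2\big).$$

On $\mathcal A$, if one coordinate has modulus below $1/2$, the other has modulus above $0.8$. Hence $\Phi=\Upsilon\circ\Xi$ has modulus one there, and

$$D\Phi=n\,\mathbf t(\Phi)\,l^\top,\qquad l=\tfrac{8\pi}3\big(-\operatorname{sgn}(r_2)\,\kappa'(4nr_1/3),\ \operatorname{sgn}(r_1)\,\kappa'(4nr_2/3)\big).$$

The smaller coordinate has modulus below $3/4$. Therefore $l\cdot\mathbf t(r)\ge8\pi/(3\sqrt2)>5.9$, while $|l|<12$.

We approximate both maps by a constant plus $C_\epsilon$ terms of the form $c\,\psi(a\cdot\,)$, with unit vectors $a,c$. Let $\epsilon_1$ be a small multiple of $\epsilon$.

For $\Upsilon$ and the identity part of $\Xi$, this can be done to $C^1$ accuracy $\epsilon_1$ on a large ball. Indeed, polynomials are dense in $C^1$, each is a sum of polynomials of single linear forms, and signed sums of tents approximate the derivatives of these.

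For $\gamma$, note that the derivative of $e^{2\pi\mathrm i\kappa(u)}$ is a sum of $2n$ consecutive integer translates of $2\pi\mathrm i\,e^{2\pi\mathrm iu}(1-|u|)_+$, plus two end corrections. Up to translation, these three functions are continuous, compactly supported and independent of $n$. Approximate each uniformly by a combination of tents with the same integral, so that errors do not accumulate on integration. This approximates $\Xi$ within $\epsilon_1$ and its derivative within $\epsilon_1n$.

The resulting profiles have slopes at most $C_\epsilon n$ for $\Xi$ and $C_\epsilon$ for $\Upsilon$. Both approximants are bounded everywhere by a constant $C_0\ge2$ independent of $n$.

**Amplifying.** With $a(\vartheta)=(\cos\vartheta,\sin\vartheta)$,

$$r/|r|=\tfrac14\int_0^{2\pi}a(\vartheta)\operatorname{sgn}(a(\vartheta)\cdot r)\,d\vartheta.$$

Replace $\operatorname{sgn}$ by the profile with $b=1$ whose derivative is a single tent on $[-\epsilon_2,\epsilon_2]$. The integral remains radial. On $\mathcal A$, its modulus tends to one as $\epsilon_2\to0$, and its radial derivative is $O(\epsilon_2^2)$.

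Riemann sums therefore give a map $\Psi(r)=\sum_ja_j\psi(a_j\cdot r)$, with $|\Psi|\le2$, as close as we wish to $r/|r|$ in $C^1(\mathcal A)$. Given an integer $T$, choose it so that on $\mathcal A$,

$$\sum_j\psi'(a_j\cdot r)=\operatorname{Tr}D\Psi\le1+2\epsilon,\qquad ||\Psi|-1|\le\epsilon/2,$$

$$\big\|D\Psi^T(r)-\mathbf t(\Psi^Tr)\,\mathbf t(r)^\top/|r|\big\|\le\epsilon_1,$$

where $\Psi^T$ is the $T$th iterate. Choose $\zeta\in\mathbb R^2$ with $|a_j\cdot\zeta|>C_0+3$ for all $j$. Then $\Psi$ is constant on a neighbourhood of the ball of radius $C_0+1$ about $\zeta$.

**The ring.** Take $p=T+2$ layers $r^{(0)},\dots,r^{(T+1)}$, each feeding the next cyclically. Layers $0,\dots,T-1$ apply $\Psi$. Layers $T$ and $T+1$ apply the approximants of $\Xi$ and $\Upsilon$.

Add clock variables $c_i$ with the update $c_{i+1}\leftarrow\Theta(c_i)$. Here $\Theta$ is a profile plus a constant, equal to $0$ below $1/3$ and to $1$ above $2/3$. Each layer $i<T$ also receives the term $(1-\Theta(c_{i-1}))\zeta$, which saturates it except on its turn.

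Define $\Omega_i$ by the following conditions:

- Each clock variable $c_j$ is within $1/4$ of $\delta_{ij}$.
- Layer $i$ lies in $\mathcal A$, or within $2\epsilon_1$ of $\Xi(\mathcal A)$ if $i=T+1$.
- Every other layer $j$ lies within $C_0+1$ of $\zeta$ if $j<T$, and of $0$ if $j\ge T$.

Each set maps into the next with a fixed margin. Over one period starting in $\Omega_0$, clock perturbations vanish. Perturbations of layers other than $0$ also vanish, because they pass through a saturated amplifier.

What remains is the derivative of $\Psi^T$, followed by $D\Phi$ up to an error $O(\epsilon_1n)$ with an absolute constant. For small $\epsilon_1$, this is Eq. (S2).

**Scales and cost.** Let the coordinates of $y\in\mathcal Y$ be the clock variables and $R_ir^{(i)}$, where

$$R_i=(\Delta g)^i\quad(i\le T),\qquad R_{T+1}=T^2/(\Delta g).$$

Let $n$ be the largest power of two not exceeding $(\Delta g)^{T+2}/T^4$.

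On $\mathcal Y$, let $W$ be $1-\epsilon$ times the shift from layer $i$ to layer $i+1$ for $i<T$, and zero on the other coordinates. The amplifiers then have the form (S1), with profiles $R_{i+1}\psi(s/R_i)/[(1-\epsilon)\Delta]$. At most one amplifier is unsaturated, and it costs at most $g(1+2\epsilon)/(1-\epsilon)\le(1+4\epsilon)g$.

We also cancel $(1-\Delta)y$ on the sets $\Omega_i$, using one profile per coordinate with $\ell'=\ell$. Such a profile is linear on a long interval. Together with the wrapping and the clock, this leaves $J\le C_\epsilon T$ terms $c\,\psi(a\cdot y)$ to be put in the form (S1).

Give each such term a new unit vector $e_j$, orthogonal to $\mathcal Y$ and to the other new vectors. With $\eta=\epsilon/(6\sqrt J)$, set

$$a_j=\eta a+\sqrt{1-\eta^2}\,e_j,\qquad Wa_j=\eta c,\qquad\psi_j(s)=\frac{\psi(s/\eta)}{\Delta\eta}.$$

This defines $We_j$, of norm at most $3\eta$. Hence $\|W\|\le1-\epsilon+3\eta\sqrt J=1-\epsilon/2$. The vectors $Wa_j$ span $\mathcal Y$, since the output directions span every layer and the clock.

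Each of these terms costs $\psi'/(\Delta\eta^2)$. The clock costs nothing on $\Omega_i$, and the linear terms cost an amount independent of $g$. The wrapping slopes are at most $C_\epsilon nR_{T+1}/R_T$ and $C_\epsilon/R_{T+1}$. Both are at most $C_\epsilon\Delta g/T^2$, so wrapping costs at most $C_\epsilon g/T$.

Choose $T$ so that this is at most $\epsilon g$ and $(2T^4)^{1/p}\le e^\epsilon$. All four claims then hold for large $g$. ∎

## S2. Embedding in an orthogonal block

We now embed $k$ copies of $f$. Put $G=(1+8\epsilon)g$. Let $B$ be a power of two between $g^C$ and $2g^C$, where the large constant $C$ is fixed at the end of this section.

Truncate $V_1,V_2$ to $3\log_2B$ binary digits. Each threshold $\theta_j$ is then a constant plus $d_j=O(\ln g)$ independent fair binary increments.

### Rare populations

Let $k'\in[k,2k)$ be a power of two. Let $\omega_1,\dots,\omega_k$ be orthonormal rows of a Hadamard matrix, with entries $\pm1/\sqrt{k'}$. Round $a_j$ to $\tilde a_j=a_j+O(B^{-1/2})$ so that $\sqrt{kGB/k'}\,\tilde a_j$ has even integer entries. Put

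$$\tau_{lj}=\sqrt{kG}\;\omega_l\otimes\tilde a_j.$$

Introduce $k'D$ groups of $B$ patterns each. Let $\Pi\sigma$ be the vector of group sums divided by $\sqrt B$. The probability $\varpi_j=\mathbb P(\Pi\sigma=\tau_{lj})$ does not depend on $l$. Stirling's formula, applied to each group, gives

$$\varpi_j=e^{-kG/2+O(k\ln g)}.$$

Let $Q$ be the least number with $Qb_j/(2^{d_j}\varpi_j)\ge B$ for all $j$, and let $K_j$ be the ceiling of this ratio. Then $Q=e^{-kG/2+O(k\ln g)}$ and $\ln K_j=O(k\ln g)$.

Build an acyclic graph with one branch from source to sink for each $j$. Branch $j$ has three parts in series:

- $k$ parallel edges, with vector labels $\tau_{lj}$ and threshold label $\theta_j^0$;
- $d_j$ pairs of parallel edges, whose threshold labels are the binary increments of $\theta_j$;
- an unlabelled graph with exactly $K_j$ paths.

The last part needs only $O(\ln K_j)$ edges, since a pair in series doubles the number of paths and a bypass edge adds one. The total number of edges is $E=O(k\ln g)$, and $E\ge\log_2B$. Summing the labels along a path $\pi$ gives a vector $\tau_\pi$ and a threshold $\theta_\pi$.

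Add one pattern $\sigma_e$ for each edge, and $E+3$ *anchor* patterns, the first of which is $\sigma_0$. Thus $M\le k\,\mathrm{poly}(g)$. Call $\sigma$ *soft, of class $\pi$,* if:

- all anchors agree;
- $u_e=(1+\sigma_0\sigma_e)/2$ is the indicator of the path $\pi$;
- $\sigma_0\Pi\sigma=\tau_\pi$.

A class in branch $j$ has probability $4^{-E-1}\varpi_j$. We set

$$\beta=\frac{4^{E+1}B}{QkG}=e^{kG/2+O(k\ln g)}. \tag{S3}$$

### A field that vanishes on the soft sites

A $0/1$ edge vector is a path exactly when it is a unit flow from source to sink. Since $\sigma_0u_e=(\sigma_0+\sigma_e)/2$, multiplication by $\sigma_0$ makes the flow equations homogeneous and linear in $\sigma$. The group equations $\sqrt B\,(\Pi\sigma-\sum_e\sigma_0u_e\tau_e)=0$ are homogeneous and linear too.

List all these integer-valued forms as $F_1,F_2,\dots$, with the flow equations first. When its predecessors vanish, $|F_i|<\varrho_i$, where $\varrho_i$ is the degree plus two for a vertex and $2B+1$ for a group. Hence

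$$F=\sum_i\varrho_1\cdots\varrho_{i-1}F_i$$

vanishes only when every $F_i$ does. Otherwise the first nonzero $F_i$ would be divisible by $\varrho_i$. Moreover $\prod_i\varrho_i\le9^E(2B+1)^{k'D}=e^{O(k\ln g)}$.

Let $w$ be the normalised coefficient vector of

$$(1+\max|F|)\sum_{a\text{ anchor}}(\sigma_0-\sigma_a)+F.$$

Then $\sigma\cdot w=0$ exactly for soft $\sigma$, and $|\sigma\cdot w|\ge e^{-O(k\ln g)}$ otherwise.

Put $m^*=\langle\sigma\operatorname{sgn}(\sigma\cdot w)\rangle$, with $\operatorname{sgn}0=0$. The sign equals $\sigma_0$ unless all anchors agree. Bessel's inequality gives $|m^*-e_0|\le2^{-E/2}$, where $e_0$ is the coordinate vector of $\sigma_0$.

### The orthogonal matrix

Let $\mathcal X\subset\mathbb R^M$ consist of the vectors that are constant on each group. It contains $w$ and $m^*$. Let $\bar\sigma_\pi$ be the mean of $\sigma_0\sigma$ over class $\pi$, and let $\mathcal V\subset\mathcal X$ be the span of these means. Then $w\perp\mathcal V$.

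Each $\bar\sigma_\pi$ is an affine function of the edge indicators. Hence $\dim\mathcal V\le E+1$ and $\dim\mathcal X\ge2\dim\mathcal V+1$.

Define $\vartheta\in\mathcal X$ by $\sigma\cdot\vartheta=-B\sum_e\theta_e(\sigma_0+\sigma_e)/2$, so that $\bar\sigma_\pi\cdot\vartheta=-B\theta_\pi$. Choose $c_*=1+o(1)$ with $|c_*w+\vartheta/\beta|=|m^*|$. We construct an orthogonal $A$ satisfying

$$Am^*=c_*w+\vartheta/\beta,\qquad x'\cdot Ax=\Pi x'\cdot(I\otimes W)\Pi x\quad(x,x'\in\mathcal V),\qquad A|_{\mathcal X^\perp}=I. \tag{S4}$$

Let $o$ and $o'$ be the unit vectors along $m^*$ and its prescribed image. Let $\mathsf P$ and $\mathsf P'$ project onto their orthogonal complements in $\mathcal X$. Vectors in $\mathcal V$ have equal anchor coordinates, so the projection of $e_0$ on $\mathcal V$ has norm at most $(E+3)^{-1/2}$. The projections of $o$ and $o'$ on $\mathcal V$ therefore have norms at most some $\epsilon_3$, which tends to zero as $g\to\infty$.

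Define $S:\mathsf P\mathcal V\to\mathsf P'\mathcal V$ by

$$\mathsf P'x'\cdot S\mathsf Px=\Pi x'\cdot(I\otimes W)\Pi x-(x'\cdot o')(x\cdot o).$$

Its norm is at most $(1-\epsilon/2+\epsilon_3^2)/(1-\epsilon_3^2)\le1$. By the dimension count, there is an isometry $\iota$ from $\mathsf P\mathcal V$ into the part of $\mathcal X$ orthogonal to $o'$ and $\mathsf P'\mathcal V$. Then $S+\iota(I-S^\top S)^{1/2}$ is an isometry. Extend it to an orthogonal map of $\mathcal X$ that sends $o$ to $o'$. This gives Eq. (S4).

### Reduced dynamics

Write $m=m^*+x/\beta$. At zero noise, with the other sites saturated, Eq. (1) becomes the *reference map*

$$x\mapsto(1-\Delta)x+\Delta\beta\big\langle\mathbf 1_{\rm soft}\,\sigma\tanh[\sigma\cdot(\vartheta+Ax)]\big\rangle. \tag{S5}$$

It preserves $\mathcal V$. For $x\in\mathcal V$, define

$$y^l=B^{-1}\sqrt{kG}\,(\omega_l^\top\otimes W)\Pi x\in\mathcal Y,\qquad l=1,\dots,k.$$

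On a class with label $\tau_{lj}$, the argument of $\tanh$ is $\sigma_0B(\tilde a_j\cdot y^l-\theta_\pi)$. By Eq. (S3), $\beta$ times the total probability of these classes is $B\tilde b_j/(kG)$, with $\tilde b_j=b_j(1+O(1/B))$.

Consequently each $y^l$ evolves separately under the map $\tilde f$ obtained from Eq. (S1) by substituting $\tilde a_j$ and

$$\tilde\psi_j(s)=\tilde b_j\,\mathbb E\tanh B(s-\theta_j).$$

The susceptibility is

$$U=\frac1{kG}\sum_{l,j}\tilde\psi_j'(\tilde a_j\cdot y^l).$$

Each $\psi_j'$ is $\mathrm{poly}(g)$-Lipschitz. Smoothing at scale $1/B$, truncating at scale $B^{-3}$ and rounding the directions therefore change $f$, $Df$ and the cost by at most $\mathrm{poly}(g)/\sqrt B$ on the sets $\Omega_i$. The degree of this polynomial does not depend on $C$.

Fix $C$ large. Then $\tilde f$ retains properties 2 and 4 of Lemma S1, with $\|\mathcal E\|\le1/8$. Also $U\le1-\epsilon$ whenever every $y^l$ lies in $\Omega_i$.

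## S3. Stability at positive load

Write $\Gamma$ for quantities bounded by $(kg)^{O(1)}$. Let

$$\delta=e^{-\epsilon kG/3},\qquad0<\alpha\le e^{-(1+\epsilon)kG}.$$

Then $\Gamma\sqrt\delta\to0$ as $g\to\infty$, uniformly in $k$. Since $\beta\,\mathbb P({\rm soft})\le\mathrm{poly}(g)$, the nonlinear term of Eq. (S5) and its first three derivatives are bounded by $\Gamma$.

### Trapping region

Decompose $x=x^\parallel+x^\perp$ along $\mathcal V$ and its complement, and compute $y^l$ from $x^\parallel$. At a point of $\mathcal V$ with $U\le1-\epsilon$, the linearised reference map contracts $x^\perp$ by a factor at most $1-\Delta\epsilon/2$. There are two components to check:

- On $\mathcal X\cap\mathcal V^\perp$ the factor is $1-\Delta$, because the response of the soft sites lies in $\mathcal V$.
- On $\mathcal X^\perp$ the factor is at most $1-\Delta+\Delta UB/(B-1)$. By exchangeability within groups, each class has covariance supported on $\mathcal X^\perp$, with norm at most $B/(B-1)$.

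Let $\mathcal N$ be the union of the sets

$$\mathcal N_i=\big\{y^1,\dots,y^k\in\Omega_i,\quad|x^\parallel|\le\Gamma_0,\quad|x^\perp|\le\sqrt\delta\big\},$$

where $\Gamma_0$ is a sufficiently large power of $kg$. The vectors $Wa_j$ span $\mathcal Y$, so the map $x^\parallel\mapsto(y^l)$ has a right inverse of norm at most $\Gamma$. These sets therefore have nonempty interior.

Suppose $x\in\mathcal N_i$ and $\beta\sqrt v\le\delta$. Sites that are not soft have $\beta c_*|\sigma\cdot w|\ge e^{kG/3}$, while the rest of $\beta h$ is at most $\Gamma+\delta|z|$ in modulus. Their departure from saturation is doubly exponentially small in $kG$. Hence Eq. (1) and its Jacobian differ from the reference map and its Jacobian by $O(\Gamma\delta)$. Taylor expansion gives

$$y^l_{t+1}=\tilde f(y_t^l)+O(\Gamma\sqrt\delta),\qquad|x^\perp_{t+1}|\le(1-\Delta\epsilon/2)\sqrt\delta+O(\Gamma\delta),$$

together with $|x^\parallel_{t+1}|\le(1-\Delta)\Gamma_0+\Gamma$ and $U_t\le1-\epsilon/2$. Thus $\mathcal N_i$ maps into $\mathcal N_{i+1}$ with a positive margin.

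The middle inequality of Eq. (4) now gives $v_t\le2\alpha/\epsilon$ by induction. By Eq. (S3), the assumption $\beta\sqrt{v_t}\le\delta$ persists. Every solution starting in $\mathcal N_0$ therefore stays in $\mathcal N$, where $|m-e_0|\le\epsilon$.

Such initial overlaps are realisable. A zero-load orbit has

$$m_t=(1-\Delta)^tm_0+\langle\sigma\varphi_t(\sigma)\rangle,\qquad|\varphi_t|<1.$$

For a large multiple $t$ of $p$, the last term lies in the interior of $\mathcal N_0$. It is the overlap of spins with means $\varphi_t(\sigma)$, and small changes of these means realise an open neighbourhood of it.

### Expansion

For $\Delta=1$, treat the perturbation of $\beta\sqrt v$ as one more component of the perturbation of $x^\perp$. By Eq. (5), its diagonal entry is below one and its cross terms are $O(\Gamma\delta)$.

For a tangent vector $\dot x$ at a point of $\mathcal N_0$, put

$$[\dot x]=\max_l|\mathbf t(y^l)\cdot\dot y^l|,\qquad\|\dot x\|_*=\max\Big\{\max_l|\dot y^l|,\ \Gamma_1|\dot x^\perp|,\ |\dot x^\parallel|/\Gamma_1\Big\},$$

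with $\Gamma_1$ a sufficiently large power of $kg$.

Consider $p$ steps of the reference map from a point of $\mathcal V$. The second and third entries of the norm end up at most $2\|\dot x\|_*$. The component $\dot x^\perp$ contributes at most $\|\dot x\|_*$ to each $\dot y^l$. The true Jacobian product differs from the reference product by $O(\Gamma\sqrt\delta)$.

By Eq. (S2), the true image $\dot x'$ therefore has components

$$\dot y'^l=n\mu_l\,\big(\mathbf t(y^l)\cdot\dot y^l\big)\,\mathbf t(y'^l)+\text{error},\qquad\mu_l\ge5.$$

The errors and the other two entries of the norm are at most $(n/8+3)\|\dot x\|_*\le n\|\dot x\|_*/2$. In the cone $\|\dot x\|_*\le2[\dot x]$, it follows that

$$[\dot x']\ge4n[\dot x],\qquad\|\dot x'\|_*\le[\dot x']+n[\dot x]\le2[\dot x'].$$

The cone is thus invariant and uniformly expanded.

Lifting the $k$ directions $\mathbf t(y^l)$ by the right inverse above gives a $k$-dimensional subspace strictly inside the cone. Its vectors grow at rate at least $p^{-1}\ln n\ge\ln(\Delta g)-\epsilon$.

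Take $g=e^{\lambda+\epsilon}/\Delta$. The admissible loads are then

$$\alpha\le\exp\big[-(1+\epsilon)(1+8\epsilon)e^\epsilon\,ke^\lambda/\Delta\big].$$

Renaming $\epsilon$ proves Theorem 2(a).

## S4. The microscopic network

For large $N$, the total number of patterns is $d\le2\alpha N$. Let $\boldsymbol\xi_i\in\{\pm1\}^d$ collect the patterns at site $i$, let $\mathbf A$ be the full orthogonal matrix, and let $\mathbf m\in\mathbb R^d$ be the full overlap vector. We use the standard net and concentration bounds of Ref. [11], and $C_1$ denotes an absolute constant.

With probability $1-e^{-cN}$, the $N\times d$ pattern matrix has norm at most $2\sqrt N$, so $|\mathbf m|\le2$. Three errors separate a microscopic step from the zero-load map of all $d$ patterns.

1. *The missing diagonal.* It changes each field by at most $d/N$, and hence changes $\mathbf m$ by at most $4\beta\alpha$.

2. *The random updates.* Given the present configuration, the new spins are independent and bounded. Hoeffding's inequality over a $\frac12$-net of directions bounds the fluctuation of $\mathbf m$ by $C_1\sqrt\alpha$, except with probability $e^{-\alpha N}$ per step.

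3. *The empirical pattern average.* For fixed $\mathbf w$ and unit $\mathbf u$, the variables $(\mathbf u\cdot\boldsymbol\xi_i)\tanh(\beta\boldsymbol\xi_i\cdot\mathbf w)$ are independent and sub-Gaussian with an absolute constant. Their average is $4\beta$-Lipschitz in $\mathbf w$. Take a $\frac12$-net for $\mathbf u$ and an $\alpha/\beta$-net for $|\mathbf w|\le2$, with at most $(C_1\beta/\alpha)^d$ pairs. Except with probability $e^{-\alpha N}$, the average is then uniformly within $C_1\sqrt{\alpha\ln(\beta/\alpha)}$ of its expectation.

By Eq. (S3), these errors total at most $\delta/\beta$.

Fix a block equal to $A$. Let $\hat x$ be $\beta$ times the overlaps with all other patterns, and $\hat A$ their coupling matrix. In the zero-load map, they add to $\beta h$ the term $\hat\eta=\hat\sigma\cdot\hat A\hat x$. This term is independent of $\sigma$, centred and sub-Gaussian, with $\langle\hat\eta^4\rangle\le3|\hat x|^4$.

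For $|\hat x|\le\sqrt\delta$, it changes the equation for $x$ by $O(\Gamma\delta)$. Taylor expansion and Bessel's inequality also give

$$\hat x_{t+1}=(1-\Delta+\Delta U_t\hat A)\hat x_t+O(\Gamma\delta),$$

with constants independent of $d$. Since $U_t\le1-\epsilon/2$, the trapping argument of Sec. S3 applies with the added condition $|\hat x|\le\sqrt\delta$. It does so for every orthogonal $\hat A$, and for all blocks equal to $A$ on the same event.

Drawing the initial spins independently with the means $\varphi_t$ of Sec. S3 gives a configuration in this region, except with exponentially small probability. A union bound over the blocks, and another over $e^{cN}$ steps with $c$ small, give the stated lifetime.

Finally, the error per step is $O(\Gamma\delta/\beta)$, while the diameter of the attractor is at least $1/(\Gamma\beta)$. Their ratio is at most $\exp(-c'ke^\lambda)$. This proves Theorem 2(b). ∎
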